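# Late Separation: Return Probabilities of Random Walks Need $n-O(1)$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Return probabilities of random walks serve as node features in graph kernels and graph neural networks. The RetGK paper proves that if the features of two graphs on $n$ nodes agree for $n$ steps, then they agree forever. The standard examples show only that $n/2$ steps can be needed. In this paper, we determine the worst-case number of steps, for exactly computed features, up to an additive constant: for $n\ge 11$ it lies between $n-6$ and $n-1$. The lower bound is attained by connected, unweighted, planar bipartite graphs of bounded diameter. For every large even $n$, we also construct connected cubic graphs with different spectra whose return probabilities agree at every node for $n-O(\sqrt{n\log n})$ steps. A variant of the first construction gives non-cospectral graphs whose polynomial decks differ only in terms of degree at most ten.

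## 1 Introduction

A convenient description of a node's role in a graph is the list of probabilities that a random walk started there is back after $1,2,\dots,S$ steps. Zhang, Wang, Xiang, Huang and Nehorai [14] call this list the return probability feature (RPF). Their RetGK kernels compare graphs through the distribution of the RPF over the nodes. The same feature is a standard encoding for graph neural networks [4, 11].

The feature has one parameter, the walk length $S$. Theorem 1 of [14] states that for connected graphs of equal size $n$ and equal volume, equality of the features at $S=n$ implies equality for all $S$, and equality of the spectra. It is natural to expect that far fewer steps suffice, because each step supplies $n$ numbers while the whole spectrum consists of only $n$.

An example that needs almost $n$ steps faces three difficulties. (i) The difference between the two graphs must be hidden from all nodes at once. (ii) Distance alone hides too little: every connected graph has a node within distance $n/2$ of all others, and a cubic graph has a considerably more central one. One therefore looks for exact cancellations, although all edges have weight one. (iii) Gadgets that simulate negative weights use up nodes. The usual device, a double cover, already loses a factor of two.

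In this work, we overcome these difficulties by hiding a long signed cycle in an invariant subspace that has almost full dimension. Exchanging the ends of two edges changes the sign of the cycle, and no node notices until its walks are nearly as long as the cycle. We obtain three results.

- For every $n\ge11$, two connected planar bipartite graphs with the same degrees are first separated by the RPF at step $n-5$ or $n-6$. We also note that $n-1$ steps always suffice (Theorem 1 and Proposition 1).
- For every $n\ge 17$, two connected bipartite graphs are first separated by their closed walk counts at step $n-11$ or $n-12$ (Theorem 2).
- For every even $n\ge1024$, two connected cubic graphs with different spectra have the same RPF for all $S\le n-8\sqrt{n\log_2 n}$ (Theorem 3).

**Related work.** The best earlier lower bound that we know is $n/2$. It comes from a cycle versus two cycles of half the length, the pair that Flora, Black, Wong and Nayyeri [5] use for their $\Omega(n)$ bound on truncated walk encodings. The prism and the Möbius ladder form a connected cubic pair with the same value.

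Fuhlbrück, Köbler, Verbitsky and Zhukovskii [6] study two *individual* nodes in graphs of size $n$. They prove that closed walks of length below $2n$ suffice, and that this is optimal up to an additive constant. That lower bound concerns one pair of nodes, whereas we must match all nodes.

The polynomial reconstruction problem asks whether the characteristic polynomial of a graph is determined by those of its node-deleted subgraphs. Spier [13] shows that for almost all graphs, the top $\lceil(2n+4)/3\rceil$ coefficients of these polynomials, and of those for the complement, determine even the graph. For *signed* graphs the problem has a negative answer, because balanced and unbalanced cycles have the same deck [12, 13]. That example is our starting point.

We also borrow the use of an invariant partition to control a switching from Godsil and McKay [7], and the splitting of a double cover into even and odd parts, as in Bilu and Linial [1]. Twisting one pair of edges is familiar from Cai, Fürer and Immerman [2]. The skeleton of our cubic gadget resembles the glued trees of Childs, Farhi and Gutmann [3]. Lower bounds for *approximating* spectra from random walks [9, 10] address a different question.

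**Organization.** Section 2 fixes notation. Section 3 treats general graphs, and Section 4 treats cubic graphs. All proofs are in the supplementary material.

## 2 Background

### 2.1 Graph concepts

Graphs are undirected and have no isolated nodes. They are simple and unweighted unless we say otherwise. We write $A_G$ for the adjacency matrix, $D_G$ for the degree matrix, and $P_G=D_G^{-1}A_G$ for the transition matrix. The indicator vector of a node $v$ is $e_v$.

Following [14], $\mathrm{RPF}^S_G$ is the multiset of the vectors
$$\vec p_v=\big(P_G(v,v),\,P_G^2(v,v),\dots,P_G^S(v,v)\big),\qquad v\in V_G .$$
The *separation time* of two graphs of the same size is the least $S$ with $\mathrm{RPF}^S_G\ne\mathrm{RPF}^S_H$. It is infinite if there is no such $S$. Let $h(n)$ be the largest finite separation time of two connected graphs on $n$ nodes.

For a graph without attributes, let $m_G$ be the mean embedding [8] of the uniform distribution on $\mathrm{RPF}^S_G$, with respect to a kernel $k_0$ on $\mathbb R^S$. The RetGK kernels are functions of these embeddings, or of their approximations by a fixed explicit feature map.

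### 2.2 Delays

Let $M$ be a self-adjoint operator on a finite-dimensional real inner product space. The *delay* between two vectors is
$$\ell_M(u,w)=\min\{s\ge1:\ \langle w,M^{s-1}u\rangle\ne0\}\in\{1,2,\dots,\infty\}.$$
It is symmetric in $u$ and $w$. For the adjacency matrix of a path with $t$ nodes, the delay between the two ends is $t$. For vectors with entries of both signs, the delay can be much larger than the distance between their supports. We write $u^*$ for the functional $\langle u,\cdot\rangle$.

## 3 The Separation Time of Return Probabilities

### 3.1 The upper bound

One step can be saved in [14, Theorem 1], because one eigenvalue of a transition matrix is known in advance.

**Proposition 1.** *Let $G$ and $H$ be graphs on $n$ nodes, possibly with positive edge weights. If $\mathrm{RPF}^{n-1}_G=\mathrm{RPF}^{n-1}_H$, then $P_G$ and $P_H$ have the same spectrum, and $\mathrm{RPF}^S_G=\mathrm{RPF}^S_H$ for all $S$.*

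We show next that at most five further steps can be saved.

### 3.2 The lower bound

**Construction.** Let $m\ge2$. Take a path $z_0z_1\cdots z_{2m}$, two edges $aa'$ and $bb'$, and two *hubs* $x$ and $y$. Join both hubs to each of $z_2,z_4,\dots,z_{2m-2}$. Add the edges $xz_0$ and $ya$. Finally, add two more edges:
$$xz_{2m}\text{ and }yb\ \text{ in } G,\qquad\qquad yz_{2m}\text{ and }xb\ \text{ in } H.$$
The graphs have $2m+7$ nodes. To obtain $2m+8$ nodes, add to both graphs a node $r$ adjacent to $x$ and $y$.

**Theorem 1.** *Let $n\ge11$. Put $T=n-5$ if $n$ is odd, and $T=n-6$ if $n$ is even. The graphs $G$ and $H$ on $n$ nodes are connected, planar and bipartite, have diameter at most six, and satisfy $D_G=D_H$. Moreover,*

1. *$P_G^s(v,v)=P_H^s(v,v)$ for every node $v$ and every $s<T$;*
2. *$\operatorname{tr}P_G^T\ne\operatorname{tr}P_H^T$.*

*Consequently, $n-6\le h(n)\le n-1$.*

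The two graphs have equal size and volume, as [14, Theorem 1] requires. The reason for the long agreement is as follows. On functions with opposite values at $x$ and $y$, the two hub edges at an inner node of the path cancel. The hubs then act as one node that closes the path into a cycle of length $2m+2$. This cycle is balanced in $G$ and unbalanced in $H$. The two pendant paths keep the values at the hubs opposite at all later steps.

**Corollary 1.** *Let $G,H,T$ be as in Theorem 1, with no node attributes and with exactly computed features. If $S<T$, then every RetGK kernel $K$ satisfies $K(G,F)=K(H,F)$ for all graphs $F$. If $S\ge T$ and $k_0$ is strictly positive definite, for example Gaussian, then $m_G\ne m_H$.*

The experiments of [14] use $S=50$. This choice separates every pair of graphs of equal size $n\le51$ that any $S$ separates. It already fails to do so at $n=57$.

### 3.3 Closed walk counts

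The construction adapts to the adjacency matrix. Obtain $G'$ and $H'$ from $G$ and $H$ by replacing each of $z_0,z_{2m},a,a',b,b'$ with two nonadjacent twins. Two nodes of the new graph are adjacent when their originals were.

**Theorem 2.** *Let $n\ge17$. Put $T=n-11$ if $n$ is odd, and $T=n-12$ if $n$ is even. The connected bipartite graphs $G'$ and $H'$ on $n$ nodes satisfy $A_{G'}^s(v,v)=A_{H'}^s(v,v)$ for every $v$ and every $s<T$, but $\operatorname{tr}A_{G'}^T\ne\operatorname{tr}A_{H'}^T$.*

Write $\phi_G(\lambda)=\det(\lambda I-A_G)$.

**Corollary 2.** *For odd $n\ge17$, the polynomial $\phi_{G'}-\phi_{H'}$ has degree exactly $11$, and $\phi_{G'-v}-\phi_{H'-v}$ has degree at most $10$ for every node $v$.*

This does not settle the polynomial reconstruction problem. It shows that reconstruction becomes impossible, for arbitrarily large simple graphs, once the lowest eleven coefficients of each polynomial in the deck are withheld.

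## 4 Cubic Graphs

The hubs above have degree about $n/2$. We now show that the leading constant remains $1$ when every degree is three.

### 4.1 Cables

A *cable* is a real symmetric matrix $A$ with four distinct indices $p_0,p_1,q_0,q_1$, called *ports*, that satisfies two conditions. For $\beta\in\{0,1\}$, put
$$p^\beta=\frac{e_{p_0}+(-1)^\beta e_{p_1}}{\sqrt2},\qquad q^\beta=\frac{e_{q_0}+(-1)^\beta e_{q_1}}{\sqrt2}.$$
First, there is an $A$-invariant subspace $W$ with $p^1,q^1\in W$ and $p^0,q^0\in W^\perp$. Second, the *even delay* $f=\ell_A(p^0,q^0)$ and the *odd delay* $t=\ell_A(p^1,q^1)$ are finite. We call $(f,t)$ the *type* of the cable.

A ladder with $\rho\ge2$ rungs, with ports at its end rungs, is a cable of type $(\rho,\rho)$. Here $W$ consists of the vectors that change sign when the two rails are exchanged. The odd delay of a ladder is only half its size. The next result removes almost all of this loss.

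**Proposition 2.** *For every $k\ge0$, there is a connected simple graph on $N=2^{k+5}+4$ nodes whose adjacency matrix is a cable with odd delay $N-4k-16$. Its ports have degree two, its other nodes have degree three, and no two ports are adjacent.*

The construction is recursive. Two copies of a cable carry four channels, two even and two odd. We route the odd signal through three of them in turn, and only one short even channel is left over.

### 4.2 The lower bound for cubic graphs

We connect cables in a ring, and close the ring either straight or with a twist.

**Theorem 3.**

1. *For every even $n\ge1024$, there are connected simple cubic graphs $G$ and $H$ on the same $n$ nodes, with different spectra, such that*
$$P_G^s(v,v)=P_H^s(v,v)\quad\text{for every }v\text{ and every }s\le n-8\sqrt{n\log_2n}.$$
2. *For $n=2^{k+5}+4$ with $k\ge 0$, there are connected simple cubic graphs $G$ and $H$ on $n$ nodes for which $\operatorname{tr}P_G^s$ and $\operatorname{tr}P_H^s$ first differ at $s=n-4k-16\ge n-4\log_2n$.*

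Since the graphs are regular, the agreement in part 1 extends to the diagonal of every polynomial in $A$ of degree at most $n-8\sqrt{n\log_2 n}$. It therefore covers closed walk counts, powers of the Laplacian and lazy walks. It also covers the walk with a self-loop added at each node, which is the one used in the experiments of [14].

## 5 Conclusion

We showed that the $n$-step bound for return probability features is optimal up to an additive constant, even for planar bipartite graphs. For cubic graphs it is optimal up to $O(\sqrt{n\log n})$. These statements concern exact features in the worst case, and the trace difference in Theorem 1 is exponentially small. We have not determined which of the six remaining values $h(n)$ takes. We also do not know whether the error term for cubic graphs can be reduced.

# Supplementary Material

## A Proofs

### A.1 Proving Proposition 1

*Proof.* Label the nodes so that $P_G^s(v,v)=P_H^s(v,v)$ for all $v$ and $0\le s\le n-1$. Remove one copy of the eigenvalue $1$ from each spectrum. The two remaining multisets have $n-1$ elements and the same first $n-1$ power sums. By Newton's identities, they coincide.

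By the Cayley–Hamilton theorem, the sequences $P_G^s(v,v)$ and $P_H^s(v,v)$ now satisfy the same monic linear recurrence of order $n$. Their first $n$ terms agree, so all terms agree. ∎

### A.2 Proving Theorem 1

We begin with the lemma that underlies all three theorems.

**Lemma 1 (switching).** *Equip $\mathbb R^V$ with an inner product $\langle\psi,\chi\rangle=\sum_v\omega_v\psi(v)\chi(v)$, where all $\omega_v>0$. Let $M$ be self-adjoint, let $T=\ell_M(u,w)$ be finite, and put $M_\pm=M\pm(uw^*+wu^*)$.*

1. *The traces of $M_+^s$ and $M_-^s$ agree for $s<T$, and*
$$\operatorname{tr}M_+^T-\operatorname{tr}M_-^T=4T\langle w,M^{T-1}u\rangle\ne0.$$
2. *If $s<T$ and $s\le\ell_M(u,e_v)+\ell_M(e_v,w)-2$, then $M_+^s(v,v)=M_-^s(v,v)$.*

*Proof.* Let $s\le T$. Expanding the powers shows that $M_+^s-M_-^s$ is twice the sum of all products
$$M^{s_0}\alpha_1\beta_1^*M^{s_1}\alpha_2\beta_2^*\cdots\alpha_j\beta_j^*M^{s_j}$$
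in which $j$ is odd, $j+s_0+\dots+s_j=s$, and each $(\alpha_i,\beta_i)$ is $(u,w)$ or $(w,u)$.

Suppose that $\beta_i$ and $\alpha_{i+1}$ are different symbols for some $i<j$. Then $j\ge3$, and the product has the scalar factor $\langle w,M^{s_i}u\rangle$ with $s_i\le T-3$. This factor is zero.

In every other product, the symbols $\alpha_1,\dots,\alpha_j$ alternate. Since $j$ is odd, the product is a scalar multiple of $M^{s_0}uw^*M^{s_j}$ or of $M^{s_0}wu^*M^{s_j}$. Note that $s_0+s_j\le s-j\le s-1$.

The $(v,v)$ entry of an operator $Q$ is $\langle e_v,Qe_v\rangle/\omega_v$. For our product, it vanishes unless $s_0+s_j\ge\ell_M(u,e_v)+\ell_M(e_v,w)-2$. This proves part 2.

The trace of the product is a multiple of $\langle w,M^{s_0+s_j}u\rangle$, so it vanishes unless $s=T$ and $j=1$. There are $2T$ products of that kind, and each has trace $\langle w,M^{T-1}u\rangle$. This proves part 1. ∎

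We turn to the theorem. For both parities of $n$, we have $T=2m+2$. When $n$ is odd, all mentions of $r$ are to be omitted.

*Proof of Theorem 1.* **Step 1: the graphs.** Partition the nodes into the classes
$$X=\{x,y\},\quad B=\{z_0,z_2,\dots,z_{2m},a,b\},\quad C=\{z_1,z_3,\dots,z_{2m-1},a',b'\},\quad\{r\}.$$
Every edge has exactly one end in $B$, so both graphs are bipartite. Every node is within distance two of a hub, and the hubs have the common neighbor $z_2$. Hence both graphs are connected, with diameter at most six.

For a planar drawing, place the path on a horizontal line, $x$ above it, $y$ below it, and $r$ to its left. The remaining nodes form pendant paths. Each node has the same degree in both graphs. Write $D=D_G=D_H$, and let $d$ be the common degree of the two hubs.

**Step 2: an invariant subspace.** Use the inner product with $\omega_v=\deg v$. Put
$$M=\tfrac12(P_G+P_H),\qquad u=D^{-1}(e_x-e_y),\qquad w=\tfrac12D^{-1}(e_{z_{2m}}-e_b).$$
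Then $M$ is self-adjoint, $P_G=M_+$ and $P_H=M_-$.

In both graphs, the probability of stepping into a given class depends only on the current class:

- From $B$, the walk enters $X$ and $C$ with probability $1/2$ each.
- From $C$, it enters $B$. From $r$, it enters $X$.
- Each hub has $m+1$ neighbors in $B$, and its only other neighbor is $r$.

So the span of the class indicators is $M$-invariant, and hence so is its orthogonal complement $W$. Both $u$ and $w$ belong to $W$. Every $\psi\in W$ satisfies $\psi(y)=-\psi(x)$ and $\psi(r)=0$.

**Step 3: the action on $W$.** Let $\psi\in W$. Since $M\psi\in W$, we have $M\psi(x)=\frac12\big(M\psi(x)-M\psi(y)\big)$. In the average of the two graphs, the hubs are joined with equal weights to all nodes except $z_0$ and $a$. It follows that
$$
\begin{aligned}
M\psi(x)&=\frac{\psi(z_0)-\psi(a)}{2d}, & M\psi(z_0)&=\frac{\psi(x)+\psi(z_1)}2,\\
M\psi(z_i)&=\frac{\psi(z_{i-1})+\psi(z_{i+1})}{\deg z_i}\quad(0<i<2m), & M\psi(z_{2m})&=\frac{\psi(z_{2m-1})}2,\\
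M\psi(a)&=\frac{\psi(a')-\psi(x)}2, & M\psi(a')&=\psi(a),\\
M\psi(b)&=\frac{\psi(b')}2, & M\psi(b')&=\psi(b).
\end{aligned}
$$
Thus $M$ propagates values only along the edges of the forest $\Phi$ that consists of the two paths
$$a'-a-x-z_0-z_1-\dots-z_{2m}\qquad\text{and}\qquad b-b'.$$

**Step 4: the delays.** Measure distances in $\Phi$. By Step 3, $M^su$ vanishes at the nodes of $\Phi$ at distance more than $s$ from $x$. Likewise, $M^sw$ vanishes at those at distance more than $s$ from $\{z_{2m},b\}$. Therefore $\langle w,M^su\rangle=\frac12M^su(z_{2m})$ is zero for $s\le2m$, while
$$\langle w,M^{2m+1}u\rangle=\frac1{2d}\prod_{i=0}^{2m}\frac1{\deg z_i}=\frac{8^{-m}}{2d}.$$
So $\ell_M(u,w)=T$. Lemma 1(1) gives
$$\operatorname{tr}P_G^T-\operatorname{tr}P_H^T=\frac{4(m+1)}{d}\,8^{-m}\neq0 .$$

We claim that $\ell_M(u,e_v)+\ell_M(e_v,w)\ge T+1$ for every node $v$.

- If $v=z_i$, the two delays are at least $i+2$ and $2m-i+1$.
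- If $v\in\{x,y,a,a'\}$, they are at least $1$ and $2m+2$.
- If $v\in\{b,b',r\}$, the first delay is infinite.

Lemma 1(2) now gives agreement at every node for all $s<T$. The multiset $\mathrm{RPF}^T$ determines $\operatorname{tr}P^T$, so the separation time is exactly $T$. The bound $h(n)\le n-1$ is Proposition 1. ∎

*Proof of Corollary 1.* For $S<T$, the two graphs have the same feature distribution, and the kernels depend on nothing else. For $S\ge T$, the difference of the two distributions is a nonzero signed measure $\sum_ic_i\delta_{\xi_i}$ on distinct points $\xi_i$. Hence $\|m_G-m_H\|^2=\sum_{i,j}c_ic_jk_0(\xi_i,\xi_j)>0$. ∎

### A.3 Proving Theorem 2

*Proof.* The graphs have $2m+13$ or $2m+14$ nodes, so again $T=2m+2$. Introducing twins preserves connectivity and bipartiteness.

Use the standard inner product. Put $M=\frac12(A_{G'}+A_{H'})$ and $u=e_x-e_y$. Let $w$ equal $\frac12$ on the twins of $z_{2m}$, $-\frac12$ on the twins of $b$, and zero elsewhere. Then $A_{G'}=M_+$ and $A_{H'}=M_-$.

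Let $\gamma_B$ equal $2$ on the unreplaced nodes of $B$, $1$ on the twins that come from $B$, and zero elsewhere. Define $\gamma_C$ in the same way. Summing over neighbors gives
$$M\mathbf 1_X=\gamma_B+2e_r,\qquad M\gamma_B=(2m+2)\mathbf 1_X+2\gamma_C,\qquad M\gamma_C=2\gamma_B,\qquad Me_r=\mathbf 1_X.$$

Let $W$ consist of the vectors that are orthogonal to $\mathbf 1_X,\gamma_B,\gamma_C,e_r$ and take equal values on twins. This subspace is $M$-invariant and contains $u$ and $w$. We regard its elements as functions on the original nodes.

Each $\psi\in W$ satisfies $\psi(y)=-\psi(x)$ and $\psi(r)=0$. As in Step 3 above, we get $M\psi(x)=\psi(z_0)-\psi(a)$, and the contributions of the hubs cancel at all nodes other than $z_0$ and $a$. So $M$ again propagates values only along $\Phi$. The coefficients along $x-z_0-\dots-z_{2m}$ are positive. The argument of Step 4 therefore gives $\ell_M(u,w)=T$, and $\ell_M(u,e_v)+\ell_M(e_v,w)\ge T+1$ for all $v$. Lemma 1 completes the proof. ∎

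*Proof of Corollary 2.* The power sums of the two spectra first differ at order $T=n-11$. By Newton's identities, $\phi_{G'}-\phi_{H'}$ has degree exactly $n-T=11$. Cramer's rule gives, for any graph $F$,
$$\phi_{F-v}=\phi_F\,R_F,\qquad\text{where}\quad R_F(\lambda)=\sum_{s\ge0}A_F^s(v,v)\lambda^{-s-1}.$$
Hence
$$\phi_{G'-v}-\phi_{H'-v}=(\phi_{G'}-\phi_{H'})R_{G'}+\phi_{H'}(R_{G'}-R_{H'}).$$
Both terms are $O(\lambda^{n-T-1})=O(\lambda^{10})$ as $\lambda\to\infty$. ∎

### A.4 Proving Proposition 2

From now on, all inner products are standard. We need three lemmas. The first says that delays add in series.

**Lemma 2 (chains).** *Let $W_1,\dots,W_r$ be mutually orthogonal spaces. Let $M_i$ be self-adjoint on $W_i$, and let $u_i,w_i\in W_i$ have finite delay $\tau_i=\ell_{M_i}(u_i,w_i)$. Put*
$$M=\bigoplus_iM_i+\sum_{i<r}\big(u_{i+1}w_i^*+w_iu_{i+1}^*\big).$$
*Then $\ell_M(u_1,w_r)=\sum_i\tau_i$. Moreover, every $\psi\in W_i$ satisfies*
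$$\ell_M(u_1,\psi)\ge1+\sum_{h<i}\tau_h,\qquad\ell_M(\psi,w_r)\ge1+\sum_{h>i}\tau_h.$$

*Proof.* Expand $\langle\psi,M^su_1\rangle$. Each term corresponds to an $s$-step walk on $\{1,\dots,r\}$ from $1$ to $i$. A step either stays at some $h$ and applies $M_h$, or moves to a neighboring index and applies a rank-one operator. The term is a product of inner products, one for each maximal visit to an index.

Fix $h<i$, and consider the visit to $h$ that ends with the first move to $h+1$. It begins with a move from $h-1$, or at time zero if $h=1$. Its factor is therefore $\langle w_h,M_h^{j}u_h\rangle$, where $j$ is the number of staying steps in the visit. In a nonzero term, $j\ge\tau_h-1$. So this visit and the move that ends it take at least $\tau_h$ steps. This proves the first inequality, and the second follows by symmetry.

If $\psi=w_r$, the last visit to $r$ needs at least $\tau_r-1$ further steps. So all terms vanish for $s<\sum_i\tau_i-1$. For $s=\sum_i\tau_i-1$, exactly one term survives, namely $\prod_i\langle w_i,M_i^{\tau_i-1}u_i\rangle\ne0$. ∎

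**Caps.** In what follows, $c,j,\alpha,\beta\in\{0,1\}$ are added modulo two. Consider a real symmetric matrix with four *inner* indices $i_{cj}$, two *outer* indices $o_j$, and possibly further indices. Put
$$i^{\alpha\beta}=\frac12\sum_{c,j}(-1)^{\alpha c+\beta j}e_{i_{cj}},\qquad o^\beta=\frac{e_{o_0}+(-1)^\beta e_{o_1}}{\sqrt2}.$$
The matrix is a *cap of type* $(\kappa,\nu)$ if its space is the orthogonal sum of three invariant subspaces, as follows:

- the first contains $i^{00}$ and $o^0$, which have delay $\kappa$;
- the second contains $i^{01}$ and $o^1$, which have delay $\kappa$;
- the third contains $i^{10}$ and $i^{11}$, which have delay $\nu$.

We use two kinds of caps, described as weighted graphs.

The *light cap of sign* $\sigma\in\{1,-1\}$ has only the six nodes $i_{cj}$ and $o_j$. It has the four edges $i_{cj}o_j$, of weight one. It also has diagonal entries $\sigma$ at $i_{00}$ and $i_{10}$, and an edge $i_{01}i_{11}$ of weight $\sigma$.

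The *heavy cap* is the simple graph on the fourteen nodes $i_{cj},i'_{cj},i''_{cj},o_j$ with the edges
$$i_{cj}i'_{cj},\qquad i'_{cj}i''_{cj},\qquad i_{cj}i''_{c+j,\,j},\qquad i'_{0j}i'_{1j},\qquad i''_{cj}o_j.$$
Its inner and outer nodes have degree two, and its other nodes have degree three.

**Lemma 3.** *Both light caps have type $(2,2)$. The heavy cap has type $(3,4)$.*

*Proof.* Each of these matrices $Y$ is a direct sum $Y_0\oplus Y_1$, according to the value of $j$. It commutes with the involution $c\mapsto c+1$ that fixes the outer nodes.

On vectors that are even under this involution, $Y_0$ and $Y_1$ act by the same matrix. Sums and differences of corresponding even vectors therefore form two invariant subspaces. They contain $\{i^{00},o^0\}$ and $\{i^{01},o^1\}$, respectively. In the weighted graph of this common matrix, the unique shortest route from $i$ to $o$ is $i-o$ for a light cap, and $i-i''-o$ for the heavy cap. So $\kappa=2$ and $\kappa=3$, respectively.

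The odd vectors form the third subspace. With $\eta_j=(e_{i_{0j}}-e_{i_{1j}})/\sqrt2$, we have
$$\langle i^{11},Y^si^{10}\rangle=\tfrac12\big(\langle\eta_0,Y_0^s\eta_0\rangle-\langle\eta_1,Y_1^s\eta_1\rangle\big).$$
For a light cap, $Y_j\eta_j=(-1)^j\sigma\eta_j$. The difference is first nonzero at $s=1$, so $\nu=2$.

For the heavy cap, $Y_j$ acts on odd vectors, in the coordinates $i,i',i''$, by
$$\begin{pmatrix}0&1&(-1)^j\\1&-1&1\\(-1)^j&1&0\end{pmatrix}.$$
For $s=0,1,2,3$, the top left entry of the $s$th power is $1,\ 0,\ 2,\ 2(-1)^j-1$. So $\nu=4$. ∎

**Lemma 4 (doubling).** *Let $A_0$ and $A_1$ be cables of type $(f,t)$ with the same index set $V$ and the same ports. On $V\times\{0,1\}$, form the matrix*
$$\tilde A=\frac12\begin{pmatrix}A_0+A_1&A_0-A_1\\A_0-A_1&A_0+A_1\end{pmatrix}.$$
*Add a left and a right copy of a cap of type $(\kappa,\nu)$. With weight one, join the left $i_{cj}$ to $(p_j,c)$, and the right $i_{cj}$ to $(q_{j+c},c)$. Take the left outer nodes as the new $p_0,p_1$, and the right outer nodes as the new $q_0,q_1$. The result is a cable of type*
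$$(f+2\kappa,\ \ 2t+f+2\kappa+2\nu).$$

*Proof.* For $\psi\in\mathbb R^V$, put $\psi_\alpha(v,c)=(-1)^{\alpha c}\psi(v)/\sqrt2$. Then $\tilde A\psi_\alpha=(A_\alpha\psi)_\alpha$. So the space of $\tilde A$ is the orthogonal sum of four invariant subspaces $F_0,F_1,W_0,W_1$. Here $F_\alpha$ contains $p^0_\alpha$ and $q^0_\alpha$, which have delay $f$. Likewise, $W_\alpha$ contains $p^1_\alpha$ and $q^1_\alpha$, which have delay $t$. Let $L_1,L_2,L_3$ and $R_1,R_2,R_3$ be the three subspaces of the left and the right cap.

The four vectors $i^{\alpha\beta}$ are an orthonormal basis of the space on the inner nodes. The left joining edges map $i^{\alpha\beta}$ to $p^\beta_\alpha$. The right joining edges map it to
$$\frac12\sum_{c,j}(-1)^{\alpha c+\beta j}e_{(q_{j+c},c)}=q^\beta_{\alpha+\beta}.$$
The joining edges thus amount to eight rank-one couplings and their adjoints. These arrange the ten subspaces into two chains, with no coupling between the chains:
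$$o^0\xrightarrow{L_1}i^{00}\sim p^0_0\xrightarrow{F_0}q^0_0\sim i^{00}\xrightarrow{R_1}o^0,$$
and
$$
\begin{aligned}
o^1\xrightarrow{L_2}i^{01}&\sim p^1_0\xrightarrow{W_0}q^1_0\sim i^{11}\xrightarrow{R_3}i^{10}\sim q^0_1\xrightarrow{F_1}p^0_1\\
&\sim i^{10}\xrightarrow{L_3}i^{11}\sim p^1_1\xrightarrow{W_1}q^1_1\sim i^{01}\xrightarrow{R_2}o^1 .
\end{aligned}
$$
An arrow joins two vectors in the named subspace, and $\sim$ denotes a coupling.

Take $W$ to be the sum of the seven subspaces in the second chain. By Lemma 2, the even delay is $\kappa+f+\kappa$, and the odd delay is $\kappa+t+\nu+f+\nu+t+\kappa$. ∎

*Proof of Proposition 2.* Put $N_k=2^{k+4}-12$. By induction on $k$, we construct symmetric $0/1$ matrices $\Gamma_k$ and $\Pi_k$ of order $N_k$, with four ports, such that:

- (a) $\Gamma_k$ is the adjacency matrix of a connected simple graph;
- (b) the row sums of $\Gamma_k+\Pi_k$ are two at the ports and three elsewhere;
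- (c) both $\Gamma_k+\Pi_k$ and $\Gamma_k-\Pi_k$ are cables of type $(4k+2,\ N_k-4k-2)$.

For $k=0$, let $\Gamma_0$ be the ladder with two rungs, and let $\Pi_0=0$.

For the inductive step, apply Lemma 4 to $A_\alpha=\Gamma_k+(-1)^\alpha\Pi_k$ and the light cap of sign $\sigma$. In this case
$$\tilde A=\begin{pmatrix}\Gamma_k&\Pi_k\\\Pi_k&\Gamma_k\end{pmatrix},$$
which is the adjacency matrix of a simple graph. In particular, the diagonal entries of $\Pi_k$ have become edges between the two copies.

The resulting cable has the form $\Gamma_{k+1}+\sigma\Pi_{k+1}$, where $\Pi_{k+1}$ marks the entries of weight $\sigma$ in the two new caps. Neither matrix depends on $\sigma$. Their order is $2N_k+12=N_{k+1}$.

The graph $\Gamma_{k+1}$ is simple. It is connected, because each outer node is linked through inner nodes to both copies of $\Gamma_k$. This gives (a). Each old port gains one edge, each inner node has row sum three, and each new port has row sum two. This gives (b). By Lemmas 3 and 4, for either sign the type is
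$$\big(4k+6,\ \ 2(N_k-4k-2)+(4k+2)+8\big)=\big(4k+6,\ \ N_{k+1}-4k-6\big).$$
This gives (c).

Finally, apply Lemma 4 to $\Gamma_k\pm\Pi_k$ and the heavy cap. The result is a simple graph on $2N_k+28=N$ nodes. It has the required degrees, and its ports are pairwise nonadjacent. It is connected, because each half $Y_j$ of a heavy cap is connected and is joined to both copies of $\Gamma_k$. Its odd delay is
$$2(N_k-4k-2)+(4k+2)+14=N-4k-16.\qquad∎$$

### A.5 Proving Theorem 3

*Proof.* **Step 1: rings of cables.** Let $K_1,\dots,K_r$ be disjoint graphs, where $K_1$ comes from Proposition 2, and each other $K_i$ either comes from Proposition 2 or is a ladder with at least two rungs. Let $W_i$ be the invariant subspace of the cable $K_i$, and let $\tau_i$ be its odd delay.

For $i<r$ and $j\in\{0,1\}$, join $q_j$ in $K_i$ to $p_j$ in $K_{i+1}$. To form $G$, also join $q_j$ in $K_r$ to $p_j$ in $K_1$. To form $H$, join it to $p_{1-j}$ instead. Both graphs are simple, connected and cubic.

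Put $M=\frac12(A_G+A_H)$. Let $u$ be the vector $p^1$ of $K_1$, and let $w$ be the vector $q^1$ of $K_r$. A straight pair of joining edges contributes $p^0(q^0)^*+p^1(q^1)^*$ and its adjoint. The twisted pair contributes $p^0(q^0)^*-p^1(q^1)^*$ and its adjoint. Hence $A_G=M_+$ and $A_H=M_-$.

All vectors $p^0$ and $q^0$ are orthogonal to $W=\bigoplus_iW_i$. So $W$ is $M$-invariant, and $M$ acts on it as in Lemma 2. Therefore
$$T:=\ell_M(u,w)=\sum_i\tau_i .$$
By Lemma 1(1), the traces of $A_G^s$ and $A_H^s$ first differ at $s=T$. In particular, the spectra differ. Since $P=A/3$, the case $r=1$ proves part 2.

**Step 2: individual nodes.** Let $v$ be a node of $K_i$. The projection of $e_v$ onto $W$ lies in $W_i$, and it has the same inner products as $e_v$ with all $M^su$ and $M^sw$. Lemma 2 gives
$$\ell_M(u,e_v)+\ell_M(e_v,w)-2\ge T-\tau_i.$$
By Lemma 1(2), the return probabilities agree at every node for all $s\le T-\max_i\tau_i$.

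**Step 3: the parameters.** Let $n\ge1024$ be even, and put $\xi=\sqrt{n\log_2n}$. Then $100\le\xi\le n/10$ and $\xi\le n^{3/4}$. Choose $k\ge0$ with $\xi\le2^{k+5}<2\xi$. Put
$$N=2^{k+5}+4,\qquad t=N-4k-16,\qquad g=\lfloor(n-4)/N\rfloor\ge1.$$
Then $n=gN+2\rho$ for an integer $\rho$ with $4\le2\rho\le N+2$.

Build the ring from $g$ copies of the graph of Proposition 2 and one ladder with $\rho$ rungs. Then $T=gt+\rho$. By Step 2, the return probabilities agree at every node for all $s\le(g-1)t$.

Finally, $g\le n/\xi$ and $k+4<\log_2\xi\le\frac34\log_2n$. Therefore
$$n-(g-1)t=N+2\rho+(g-1)(4k+16)\le(4\xi+10)+\frac n\xi\cdot3\log_2n=7\xi+10\le8\xi .$$
This proves part 1. ∎
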